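# Existence and Nonexistence Results for Pareto Solutions of Convex Generalized Vector Equilibrium Problems on Unbounded Sets in $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the negative ordering cone $-C$ can be enlarged in the coercivity conditions of Allevi, Konnov and Rocco. The feasible set has finite dimension $n\ge 2$, the cone $C$ is constant, and the compact-valued bifunction is cone-convex and cone-semicontinuous. Let $D=D-C$ be a possibly nonconvex cone and let $D_k$ be its $k$-fold sum. We prove that Pareto solutions still exist, with $D$ in place of $-C$, if $(D+\operatorname{cl}D_{n-1})\cap C=\{0\}$. For semialgebraic $D\subseteq\mathbb{R}^m$ this condition is also necessary, on every unbounded closed convex set of dimension $n$. For arbitrary $D$, its failure yields counterexamples in dimension $2n-1$. For the positive cone of $L^2[0,1]$, the largest relative violation of the coercivity inequality that can be allowed is exactly $1/\sqrt n$.

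**2020 Mathematics Subject Classifications:** 90C33, 90C29, 49J40

**Key Words and Phrases:** Vector equilibrium problems, Pareto solutions, coercivity, nonconvex cones, counterexamples

## 1. Introduction

Existence theorems for equilibrium problems on unbounded sets usually rest on a coercivity condition, and much work has gone into weakening such conditions, see e.g. [2, 3, 8]. For vector problems the usual conditions are demanding: each distant point must be matched by a nearer one in all criteria at once.

Let $K$ be a nonempty closed convex set, $Y$ a real normed space, $C\subseteq Y$ a convex pointed cone and $\Phi:K\times K\to\Pi(Y)$ a set-valued bifunction. With the labels of [1], we look for $\bar x\in K$ such that

(GVEP1b) $\quad\Phi(\bar x,y)\not\subseteq -C\setminus\{0\},\quad\forall y\in K;$

(GVEP2b) $\quad\Phi(\bar x,y)\cap(-C\setminus\{0\})=\emptyset,\quad\forall y\in K.$

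We call such points *Pareto solutions*. The cone $C$ need not be closed or solid. In particular, the weak problems (GVEP1a) and (GVEP2a) for a solid cone $C_0$ are the case $C=\operatorname{int}C_0\cup\{0\}$.

Allevi, Konnov and Rocco [1] treat these problems by means of a condition originating in [8, 9]. For some convex function $\mu$, every $x$ with $\mu(x)$ large must admit a point $z$ with $\mu(z)<\mu(x)$ such that $\Phi(x,z)$ is contained in $-C$, or meets $-C$, respectively. We ask which larger cones $D$ can take the place of $-C$ here.

Under the other hypotheses of [1, Corollary 2], none can (Remark 3). For cone-convex and cone-semicontinuous bifunctions, the answer depends on $n=\dim K$, which we assume finite and at least $2$. Write $D_k=D+\cdots+D$ with $k$ summands, and consider the condition

$$(D+\operatorname{cl}D_{n-1})\cap C=\{0\}.\tag{$A_n$}$$

Theorem 1 shows that $(A_n)$ suffices for existence. Theorem 2 gives the converse for several classes of cones, including all semialgebraic cones in $\mathbb{R}^m$. For these, if $(A_n)$ fails, then every unbounded $K$ of dimension $n$ carries a continuous vector variational inequality that is coercive relative to $D$ and has no solution. The position of the closure matters: $D_n\cap C=\{0\}$ is not sufficient, even for closed $D$, and $\operatorname{cl}D_n\cap C=\{0\}$ is not necessary (Examples 1 and 2).

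The coercivity conditions of this type known to us use $-C$ or a subset of it [1, 9, 10]. One can also scalarize by a strictly positive functional, as in [5], which amounts to taking a half-space for $D$. Corollary 2 shows that in $\mathbb{R}^m$ nothing larger works for all $n$ at once. For fixed $n$, Corollary 3 gives cones that work although they lie in no such half-space.

Dimension thresholds of Carathéodory type are familiar from the voting theorems of Greenberg [6], Schofield [12] and Strnad [14], and we borrow that idea. For weak solutions, $(A_n)$ reduces to $D_n\cap\operatorname{int}C_0=\emptyset$, and this special case is close to their work (Example 3). Our contribution concerns Pareto solutions, where an improvement at $x$ need not remain an improvement at nearby points.

## 2. Preliminaries

From now on $K$ is a closed convex set of dimension $n\ge2$, and its affine hull is identified with $\mathbb{R}^n$, with Euclidean norm $|\cdot|$. Cones contain the origin and are convex only when this is stated.

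**Definition 1.** *A* test cone *is a cone $D\subseteq Y$ such that $D-C=D$.*

Every test cone contains $-C$. To handle the two problems together, for $Z\subseteq Y$ we put

$$\Phi^1(Z)=\{(x,y):\Phi(x,y)\subseteq Z\},\qquad \Phi^2(Z)=\{(x,y):\Phi(x,y)\cap Z\ne\emptyset\}.$$

Thus $x$ solves (GVEP$i$b) if and only if no $y\in K$ satisfies $(x,y)\in\Phi^i(-C\setminus\{0\})$.

**Definition 2.** *Let $i\in\{1,2\}$. A bifunction $\Phi$ with nonempty compact values is* regular of type $i$ *if:*

*(i) $\Phi(x,x)=\{0\}$ for every $x\in K$;*

*(ii) whenever $x,y',y''\in K$, $\alpha\in[0,1]$ and $y=\alpha y'+(1-\alpha)y''$,*

$$\Phi(x,y)\subseteq\alpha\Phi(x,y')+(1-\alpha)\Phi(x,y'')-\operatorname{cl}C\quad\text{if } i=1,$$

$$\alpha\Phi(x,y')+(1-\alpha)\Phi(x,y'')\subseteq\Phi(x,y)+\operatorname{cl}C\quad\text{if } i=2;$$

*(iii) for every $y\in K$ and every open $O\subseteq Y$ with $O-C=O$, the set $\{x\in K:(x,y)\in\Phi^i(O)\}$ is open in $K$.*

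**Remark 1.** These are the usual notions of cone-convexity and cone-semicontinuity. If $F:K\to L(\mathbb{R}^n,Y)$ is continuous, then $\Phi(x,y)=\{F(x)(y-x)\}$ is regular of both types. We do not make the assumption of [1, Corollary 2] that $\{x:\Phi(x,y)\not\subseteq-C\setminus\{0\}\}$ is closed. It already fails for $\Phi(x,y)=\{y-x\}$, $K=\mathbb{R}^2$ and $C=\mathbb{R}^2_+$.

For a convex function $\mu:\mathbb{R}^n\to\mathbb{R}$, set

$$W_r=\{x\in K:\mu(x)\le r\},\qquad U_r=\{x\in K:\mu(x)<r\}.$$

As in [1], $\mu$ is *weakly coercive* if some $W_r$ is nonempty and bounded. In finite dimension all the sets $W_r$ are then compact [11, Corollary 8.7.1].

We need three elementary lemmas.

**Lemma 1.** *Let $\Phi$ be regular of type $i$ and let $(x,y_j)\in\Phi^i(Z_j)$ for $j=1,\dots,k$. Suppose that $\sum_jt_j(y_j-x)=0$, where the $t_j\ge0$ are not all zero. Then there are $v_j\in Z_j$ with $\sum_jt_jv_j\in\operatorname{cl}C$.*

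*Proof.* We may assume $\sum_jt_j=1$, so that $x=\sum_jt_jy_j$. By (i), (ii) and induction, $0\in\sum_jt_j\Phi(x,y_j)-\operatorname{cl}C$ if $i=1$, and $\sum_jt_j\Phi(x,y_j)\subseteq\operatorname{cl}C$ if $i=2$. In either case the claim follows. □

**Lemma 2.** *Let $G\subseteq\mathbb{R}^n$ be the convex cone generated by finitely many vectors.*

*(a) Every boundary point of $G$ in $\mathbb{R}^n$ is a nonnegative combination of at most $n-1$ generators.*

*(b) If $-g\notin G$, then for each $w\in G$ there is $s\ge0$ such that $w-sg$ is a boundary point of $G$.*

*Proof.* The cone $G$ is closed. By Carathéodory's theorem, each of its points is a positive combination of linearly independent generators. If there are $n$ of them, the point is interior. This proves (a).

For (b), the set $\{s\ge0:w-sg\in G\}$ is nonempty and closed. It is bounded, since otherwise $-g$ would be a limit of points $w/s-g\in G$. Take its maximum. □

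The third lemma is the standard retraction proof of the Leray–Schauder alternative, with a moving centre.

**Lemma 3.** *Let $\mu$ be convex and weakly coercive, with $U_\varrho\neq\emptyset$. Let $\bar y:W_\varrho\to K$ and $\bar z:W_\varrho\to U_\varrho$ be continuous, and suppose that $\bar y$ has no fixed point. Then there are $x\in K$ with $\mu(x)=\varrho$ and $t\in\,]0,1[$ such that $x=(1-t)\bar z(x)+t\bar y(x)$.*

*Proof.* Put $f_t(x)=(1-t)\bar z(x)+t\bar y(x)$, and let $t(x)>0$ be the largest $t\in[0,1]$ with $\mu(f_t(x))\le\varrho$. By convexity, $\mu(f_t(x))<\varrho$ for $0\le t<t(x)$, while $\mu(f_t(x))>\varrho$ for $t(x)<t\le1$. Each of these strict inequalities persists near $x$, so $t(\cdot)$ is continuous.

By Brouwer's theorem, the self-map $x\mapsto f_{t(x)}(x)$ of $W_\varrho$ has a fixed point $x$. Since $\bar y(x)\ne x$, we have $t(x)<1$, and hence $\mu(x)=\varrho$. □

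## 3. Existence Results for (GVEP1b) and (GVEP2b)

This section proves that $(A_n)$ is sufficient. Given a test cone $D$ and $i\in\{1,2\}$, we use the following coercivity condition.

**(G$_i$(D))** *For some weakly coercive convex function $\mu:\mathbb{R}^n\to\mathbb{R}$ and some $r\in\mathbb{R}$, every $x\in K\setminus W_r$ admits $z\in K$ with $\mu(z)<\mu(x)$ and $(x,z)\in\Phi^i(D)$.*

**Remark 2.** For $D=-C$ this is the condition used in [1] for (GVEP$i$b). There, $z$ is required only when no $y\in W_r$ satisfies $(x,y)\in\Phi^i(-C\setminus\{0\})$. This makes no difference, because such a $y$ can serve as $z$.

**Remark 3.** The hypotheses (i)–(iii) of [1, Corollary 2] allow no enlargement of $-C$. Let $K$ be unbounded and let $\ell$ be a linear function unbounded above on $K$. Take $c\in C\setminus\{0\}$ and $d\in D\setminus(-C)$, and put

$$\Phi(x,y)=\begin{cases}\{(\ell(x)-\ell(y))\,c\},&\ell(y)\ge\ell(x),\\ \{(\ell(x)-\ell(y))\,d\},&\ell(y)<\ell(x).\end{cases}$$

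The value lies in $-C$ exactly when $\ell(y)\ge\ell(x)$, and in $-C\setminus\{0\}$ exactly when $\ell(y)>\ell(x)$. So those hypotheses hold and there is no solution. Yet all values lie in $D$, so (G$_i$(D)) holds.

**Theorem 1.** *Let $K$ be closed and convex of dimension $n\ge2$, let $C$ be a convex pointed cone in a normed space $Y$, and let $D$ be a test cone satisfying $(A_n)$. If $\Phi$ is regular of type $i$ and satisfies (G$_i$(D)), then (GVEP$i$b) has a solution.*

*Proof.* Let $E=\operatorname{cl}D_{n-1}$ and $\delta(v)=\operatorname{dist}(v,E)$. The set $E$ is a closed cone with $E-\operatorname{cl}C\subseteq E$. Hence $\delta$ is positively homogeneous and $1$-Lipschitz, and $\delta(v+c)\ge\delta(v)$ for $c\in\operatorname{cl}C$. Condition $(A_n)$ says that

$$\delta(c-d)>0\qquad\text{for all } c\in C\setminus\{0\},\ d\in D.\tag{1}$$

For $S\subseteq Y$ and $\varepsilon>0$ write

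$$S[\varepsilon]=\{v+e-c:\ v\in S,\ \|e\|<\varepsilon,\ c\in\operatorname{cl}C\}.$$

Hypothesis (iii) applies to every such set.

Suppose that there is no solution. Fix $\varrho>r$ with $U_\varrho\ne\emptyset$, and let $\Gamma=W_\varrho\setminus U_\varrho$ and $L=n+2$.

*Step 1: the map $\bar y$.* For each $p\in W_\varrho$ choose $y_p\in K$ and a nonempty compact set $A_p\subseteq C\setminus\{0\}$ with $(p,y_p)\in\Phi^i(-A_p)$. For $i=1$ we take $A_p=-\Phi(p,y_p)$, and for $i=2$ a singleton. Put

$$m_p=\min_{c\in A_p}\delta(c)>0,\qquad h_p=\max\{1,\mu(y_p)-\varrho\},\qquad O_p=(-A_p)\Big[\frac{m_p}{2L}\Big].$$

For any $p_1,\dots,p_L\in W_\varrho$, $\alpha_k\ge0$ and $v_k\in O_{p_k}$, we claim that

$$\delta\Big(-\sum_k\alpha_kv_k\Big)\ge\frac1{2L}\sum_k\alpha_km_{p_k}.\tag{2}$$

Indeed, write $-v_k=c_k+c_k'+e_k$ with $c_k\in A_{p_k}$, $c_k'\in\operatorname{cl}C$ and $\|e_k\|<m_{p_k}/(2L)$. Let $M=\max_k\alpha_km_{p_k}$. Monotonicity and homogeneity give $\delta\big(\sum_k\alpha_k(c_k+c_k')\big)\ge M$, while $\|\sum_k\alpha_ke_k\|\le M/2$. So the left side of (2) is at least $M/2$, and the right side is at most $M/2$.

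The sets $N_p=\{x\in W_\varrho:(x,y_p)\in\Phi^i(O_p)\}$ form an open cover of $W_\varrho$. Take a finite subcover, indexed by $P$, and a subordinate partition of unity $(\varphi_p)$. Set $\bar y(x)=\sum_{p\in P}\varphi_p(x)y_p$. By Carathéodory's theorem, $\bar y(x)$ is a convex combination of at most $n+1$ points $y_p$ with $p\in P$ and $x\in N_p$.

If $\bar y(x)=x$, Lemma 1 gives a corresponding convex combination $\sum_k\alpha_kv_k\in\operatorname{cl}C$ with $v_k\in O_{p_k}$. This contradicts (2), because $\delta$ vanishes on $-\operatorname{cl}C$. Thus $\bar y$ has no fixed point.

*Step 2: the map $\bar z$.* For each $q\in\Gamma$, condition (G$_i$(D)) gives $z_q\in U_\varrho$ and a nonempty compact set $B_q\subseteq D$ with $(q,z_q)\in\Phi^i(B_q)$. Let $\beta_q=\varrho-\mu(z_q)>0$. By (1) and compactness,

$$\gamma_q=\min\{\delta(c-sd):\ c\in A_q,\ d\in B_q,\ 0\le s\le h_q/\beta_q\}>0.$$

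Choose $\varepsilon_q>0$ such that

$$2h_q\varepsilon_q<\gamma_q,\qquad h_p\varepsilon_q\le\frac{m_p}{4L}\quad\text{for all } p\in P\cup\{q\}.\tag{3}$$

Let $N_q'$ be the set of $x\in W_\varrho$ satisfying

$$(x,y_q)\in\Phi^i\big((-A_q)[h_q\varepsilon_q]\big)\qquad\text{and}\qquad(x,z_q)\in\Phi^i\big(B_q[\beta_q\varepsilon_q]\big).$$

It is an open neighbourhood of $q$ in $W_\varrho$, and $N_q'\subseteq N_q$ by (3).

Finitely many sets $N_q'$, $q\in Q$, cover the compact set $\Gamma$. Together with $U_\varrho$ they form an open cover of $W_\varrho$. Assign $z_q$ to $N_q'$, and assign any point of $U_\varrho$ to $U_\varrho$. Averaging these points by a subordinate partition of unity gives a continuous map $\bar z:W_\varrho\to U_\varrho$.

*Step 3: the contradiction.* Let $x\in\Gamma$ be given by Lemma 3. Put $J=\{q\in Q:x\in N_q'\}$, and let $G$ be the convex cone generated by the vectors $z_q-x$, $q\in J$. Then $x-\bar y(x)\in G$.

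Choose $q_0\in J$ for which $\varepsilon_{q}$ is largest, and write $\varepsilon=\varepsilon_{q_0}$. We have $x-z_{q_0}\notin G$, since otherwise $x$ would be a convex combination of points of $U_\varrho$.

Below we obtain relations of the form

$$(y-x)+\sum_{j=0}^{n-1}s_j(z_{q_j}-x)=0,\qquad y\in K,\quad s_j\ge0,\quad q_1,\dots,q_{n-1}\in J.\tag{4}$$

Since $\mu$ is convex and $\mu(x)=\varrho$, any such relation implies

$$\sum_{j=0}^{n-1}s_j\beta_{q_j}\le\mu(y)-\varrho.\tag{5}$$

*Case 1: $x-y_{q_0}\in G$.* The two parts of Lemma 2 give (4) with $y=y_{q_0}$. By (5), $\sum_js_j\beta_{q_j}\le h_{q_0}$, and in particular $s_0\le h_{q_0}/\beta_{q_0}$. By Lemma 1 there are $c\in A_{q_0}$, $d_j\in B_{q_j}$ and $e\in Y$ such that

$$-c+\sum_{j=0}^{n-1}s_jd_j+e\in\operatorname{cl}C,\qquad \|e\|\le h_{q_0}\varepsilon+\sum_js_j\beta_{q_j}\varepsilon_{q_j}\le2h_{q_0}\varepsilon.$$

Hence $c-s_0d_0-e\in D_{n-1}-\operatorname{cl}C\subseteq E$. Therefore $\delta(c-s_0d_0)\le2h_{q_0}\varepsilon<\gamma_{q_0}$, contrary to the definition of $\gamma_{q_0}$.

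*Case 2: $x-y_{q_0}\notin G$.* The segment from $\bar y(x)$ to $y_{q_0}$ contains a point $y$ such that $x-y$ is a boundary point of $G$. Lemma 2(a) gives (4) with $s_0=0$. Moreover, $y$ is a convex combination $\sum_{k=1}^L\alpha_ky_{p_k}$ with $p_k\in P\cup\{q_0\}$ and $x\in N_{p_k}$. By (5), $\sum_js_j\beta_{q_j}\le\sum_k\alpha_kh_{p_k}$.

By Lemma 1 and (3), there are $v_k\in O_{p_k}$, $d_j\in B_{q_j}$ and $e\in Y$ such that

$$\sum_k\alpha_kv_k+\sum_{j=1}^{n-1}s_jd_j+e\in\operatorname{cl}C,\qquad\|e\|\le\varepsilon\sum_k\alpha_kh_{p_k}\le\frac1{4L}\sum_k\alpha_km_{p_k}.$$

Then $-\sum_k\alpha_kv_k-e\in E$, so $\delta(-\sum_k\alpha_kv_k)\le\|e\|$. This contradicts (2). □

## 4. Nonexistence Results for (GVEP1b) and (GVEP2b)

We now construct problems without solutions when $(A_n)$ fails. They are single-valued, so they apply to both formulations.

**Definition 3.** *A test cone $D$ is* admissible on $K$ *if, for $i=1,2$, problem (GVEP$i$b) has a solution whenever $\Phi$ is regular of type $i$ and satisfies (G$_i$(D)).*

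Failure of $(A_n)$ means that a point of $C\setminus\{0\}$ is a limit of sums of $n$ elements of $D$, one of which stays fixed. Our construction needs this limit to be taken along curves.

**(B$_n$)** *There are $c\in C\setminus\{0\}$, $d_0\in D$ and continuous maps $d_1,\dots,d_{n-1}:\,]0,1]\to D$ such that $d_0+\sum_{j=1}^{n-1}d_j(s)\to c$ as $s\to0$.*

The individual curves may be unbounded. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$.

**Lemma 4.** *If (B$_n$) holds, there is a continuous map $T:\mathbb{R}^n\to L(\mathbb{R}^n,Y)$ such that:*

*(a) $T(g)e_1=-c$ for all $g$;*

*(b) for each $g\ne0$ there is $u\in\mathbb{R}^n$ with $\langle g,u\rangle<0$ and $T(g)u\in D$.*

*Proof.* Let $f_j=e_{j+2}$ for $1\le j\le n-2$, and let $f_{n-1}=-\sum_{j\le n-2}f_j$. For $n=2$ this means $f_1=0$. For $s\in\,]0,1]$ put

$$\bar d(s)=\frac1{n-1}\sum_{j=1}^{n-1}d_j(s),\qquad R(s)=\frac{1+\max_{j\ge1}\|d_j(s)-\bar d(s)\|}{s}.$$

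Define linear maps $\Lambda_s:\mathbb{R}^n\to Y$ by

$$\Lambda_se_1=-c,\qquad\Lambda_se_2=c-\sum_{j=1}^{n-1}d_j(s),\qquad\Lambda_sf_j=\frac{d_j(s)-\bar d(s)}{R(s)}\quad(1\le j\le n-1).$$

The last equations are consistent, since both sides sum to zero over $j$. Define also $\Lambda_0e_1=-c$, $\Lambda_0e_2=d_0$ and $\Lambda_0f_j=0$. By (B$_n$) and the bound $\|\Lambda_sf_j\|\le s$, the map $s\mapsto\Lambda_s$ is continuous on $[0,1]$.

For $s>0$, the vectors $u_j(s)=R(s)f_j-(e_1+e_2)/(n-1)$ satisfy

$$\Lambda_su_j(s)=d_j(s)\in D,\qquad\sum_{j=1}^{n-1}u_j(s)=-(e_1+e_2).$$

Set $T(g)=\Lambda_{s(g)}$, where $s(g)=\min\{1,\max\{0,g_1+g_2\}\}$. Then (a) holds.

To check (b), suppose first that $g_1+g_2>0$. Then $\sum_j\langle g,u_j(s(g))\rangle<0$, so one of the vectors $u_j(s(g))$ will do. If $g_1+g_2\le0$, then $T(g)=\Lambda_0$. We take $u=e_1$ if $g_1<0$, and $u=e_2$ if $g_2<0$. In the remaining case $g_1=g_2=0$, and $u=-g$ satisfies $\Lambda_0u=0$. □

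For $K=\mathbb{R}^n$, the bifunction $\{T(x)(y-x)\}$ is already a counterexample. The next theorem transfers it to any unbounded set.

**Theorem 2.** *Let $D$ be a test cone satisfying (B$_n$), $n\ge2$, and let $K$ be any unbounded closed convex set of dimension $n$. There is a continuous $F:K\to L(\mathbb{R}^n,Y)$ such that $\Phi(x,y)=\{F(x)(y-x)\}$ satisfies (G$_1$(D)) and (G$_2$(D)), with $\mu$ the Euclidean distance from a point, while (GVEP1b) and (GVEP2b) have no solution.*

*Proof.* Translate $K$ so that $0\in\operatorname{int}K$, and let $b$ be a unit recession direction of $K$. The ray $\mathbb{R}_+b$ lies in $\operatorname{int}K$. Choose a continuous $\theta:K\to[0,1]$ that equals $1$ on this ray and $0$ on the boundary $\partial K$. Put

$$v(x)=\theta(x)(1+|x|)\,b-x.$$

A zero of $v$ would lie on the ray, where $v=b$. So $v$ never vanishes. On $\partial K$ we have $v(x)=-x$.

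Since $K$ is contractible, the map $v/|v|$ lifts through the fibre bundle $SO(n)\to S^{n-1}$, $O\mapsto Oe_1$, by the covering homotopy theorem [13, §11]. That is, there is a continuous $O:K\to SO(n)$ with $O(x)e_1=v(x)/|v(x)|$. With $T$ from Lemma 4, define

$$F(x)=T\big(O(x)^\top x\big)\,O(x)^\top .$$

For every $x\in K$ and all small $t>0$, the point $y=x+tv(x)$ belongs to $K$. It satisfies $F(x)(y-x)=-t|v(x)|c\in-C\setminus\{0\}$. Hence there is no solution.

Now take $\mu=|\cdot|$ and $r=0$, and let $x\in K\setminus\{0\}$. If $x\in\partial K$, the point $z=0$ gives $F(x)(z-x)=-|x|c\in D$. If $x\in\operatorname{int}K$, apply Lemma 4(b) to $g=O(x)^\top x$ and put $z=x+tO(x)u$. Since $\langle x,O(x)u\rangle=\langle g,u\rangle<0$, we have $z\in K$ and $|z|<|x|$ for small $t>0$. Finally, $F(x)(z-x)=tT(g)u\in D$. □

Together, the two theorems give an exact criterion.

**Corollary 1.** *Let $K$ be unbounded, closed and convex, of dimension $n\ge2$, and let $D$ be a test cone. Assume one of the following:*

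*(a) $Y=\mathbb{R}^m$ and $D$ is semialgebraic;*

*(b) $D$ is convex;*

*(c) $n=2$ and $C$ is solid;*

*(d) $D_{n-1}$ is closed, or $C\setminus\{0\}$ is open.*

*Then $D$ is admissible on $K$ if and only if $(A_n)$ holds.*

*Proof.* By Theorems 1 and 2, it suffices to deduce (B$_n$) from the failure of $(A_n)$. So let $c\in C\setminus\{0\}$ and $d_0\in D$ satisfy $c-d_0\in\operatorname{cl}D_{n-1}$.

(a) Consider the set of tuples $(s,d_1,\dots,d_{n-1})$ with $d_j\in D$ and $|d_0+\sum_{j\ge1}d_j-c|<s$. It is semialgebraic and has a nonempty fibre over each $s>0$. Such a set has a semialgebraic section, and a semialgebraic function of $s>0$ is continuous on some interval $]0,s_0]$. These facts are definable choice and the monotonicity theorem [4, Chapters 6 and 3]. Rescaling $s$ gives (B$_n$).

(b) Here $D_{n-1}=D$. Obtain $d_1(s)$ by linear interpolation of a sequence in $D$ converging to $c-d_0$, and let the other curves be zero.

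(c) Since $\operatorname{cl}D-\operatorname{int}C\subseteq D$, we can take $d_1(s)=c-d_0-sa$ with $a\in\operatorname{int}C$.

(d) In both cases $D_n$ itself meets $C\setminus\{0\}$, so constant curves suffice. □

For an arbitrary test cone, the conditions $(A_n)$ still determine the critical dimension up to a factor of two.

**Corollary 2.** *Let $D$ be any test cone and let $n\ge2$.*

*(a) If $(A_n)$ fails, then $D$ is not admissible on any unbounded closed convex set of finite dimension at least $2n-1$.*

*(b) Let $Y=\mathbb{R}^m$. Then $D$ is admissible on $\mathbb{R}^N$ for all $N\ge2$ if and only if some linear functional is nonpositive on $D$ and positive on $C\setminus\{0\}$.*

*Proof.* (a) Take $d_0,d_j^l\in D$ such that $d_0+\sum_{j=1}^{n-1}d_j^l\to c\in C\setminus\{0\}$ as $l\to\infty$. For integers $l\ge1$ let $\lambda_l(s)=\max\{0,1-|s^{-1}-l|\}$. These functions sum to $1$ on $]0,1]$. Consider the $2n-2$ continuous curves

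$$\sum_{l\text{ odd}}\lambda_l(s)d_j^l,\qquad\sum_{l\text{ even}}\lambda_l(s)d_j^l\qquad(1\le j\le n-1).$$

Each sum has at most one nonzero term, so the curves lie in $D$. Their total tends to $c-d_0$. Adding zero curves, we obtain (B$_N$) for every $N\ge2n-1$, and Theorem 2 applies.

(b) Such a functional yields every $(A_N)$, so Theorem 1 applies. Conversely, admissibility for all $N$ gives $(A_{m+1})$ by part (a). By Carathéodory's theorem, $D_m$ is the convex hull of $D$. Hence $E=\operatorname{cl}D_m$ is a closed convex cone with $-C\subseteq E$ and $E\cap C=\{0\}$.

Let $\xi$ be a relative interior point of the polar cone $E^\circ$, and let $c\in C\setminus\{0\}$. The function $\langle\cdot,c\rangle$ is nonnegative on $E^\circ$. It is not identically zero there, because $c\notin E$. Therefore $\langle\xi,c\rangle>0$. □

**Remark 4.** A counterexample on $\mathbb{R}^N$ extends to $\mathbb{R}^N\times X'$, for any Banach space $X'$. One ignores the second variable in $\Phi$ and uses $\mu(x,x')=|x|+\|x'\|$. So when $Y=\mathbb{R}^m$ and the feasible set is a whole infinite-dimensional Banach space, no test cone improves on linear scalarization.

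**Remark 5.** For cones that satisfy neither $(A_n)$ nor (B$_n$), we do not decide admissibility in dimension $n$. We have also not treated the variable cones $C(x)$ allowed in [1].

## 5. Applications and Examples

The positive cone of $L^2$ is the example that motivates problems (GVEP1b) and (GVEP2b) in [1]. Let $Y=L^2(\Omega,\nu)$, let $C$ be its positive cone, and let $d^\pm$ be the positive and negative parts of $d$. Then $\operatorname{dist}(d,-C)=\|d^+\|$. Allowing a relative violation $\alpha\in[0,1[$ of the inequality $d\le0$ leads to

$$D^\alpha=\{d\in Y:\|d^+\|\le\alpha\|d\|\}.$$

This is a test cone, since its defining inequality can be written $(1-\alpha^2)\|d^+\|^2\le\alpha^2\|d^-\|^2$.

**Corollary 3.** *Let $K$ be unbounded, closed and convex, of dimension $n\ge2$. Suppose that $Y=L^2(\Omega,\nu)$ contains nonnegative unit vectors $g_1,\dots,g_n$ with disjoint supports, as do $L^2[0,1]$ and $\mathbb{R}^m$ for $m\ge n$. Then $D^\alpha$ is admissible on $K$ if and only if $\alpha\le1/\sqrt n$.*

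*Proof.* Put $g=g_1+\cdots+g_n$. The vectors $d=g-ng_j$ satisfy $\|d^+\|=\|d\|/\sqrt n$. If $\alpha>1/\sqrt n$, then for small $t>0$ the $n$ vectors $g-(n-t)g_j$ lie in $D^\alpha$. Their sum is $tg\in C\setminus\{0\}$, so Theorem 2 applies with constant curves.

For the converse it suffices to verify $(A_n)$ for $D=D^{1/\sqrt n}$. Real numbers $t_1,\dots,t_k$ with sum $\sigma\ge0$ satisfy

$$(k-1)\sum_j(t_j^+)^2-\sum_j(t_j^-)^2\ge\Big(1-\frac1k\Big)\sigma^2.$$

If no $t_j$ is negative, this is the Cauchy–Schwarz inequality. Otherwise at most $k-1$ of them are positive, and

$$(k-1)\sum_j(t_j^+)^2\ge\Big(\sigma+\sum_jt_j^-\Big)^2\ge\sigma^2+\sum_j(t_j^-)^2.$$

Define $\Psi_k(d_1,\dots,d_k)=\sum_j\big(k\|d_j^+\|^2-\|d_j\|^2\big)$. Integration gives $\Psi_k\ge(1-1/k)\|\sum_jd_j\|^2$ whenever $\sum_jd_j\in C$. Since $\Psi_k$ is Lipschitz on bounded sets, every bounded sequence of $k$-tuples with $\sum_jd_j^l\to c\in C$ satisfies

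$$\liminf_{l\to\infty}\Psi_k(d_1^l,\dots,d_k^l)\ge\Big(1-\frac1k\Big)\|c\|^2.\tag{6}$$

Now let $d_0,d_j^l\in D$ with $d_0+\sum_{j=1}^{n-1}d_j^l\to c\in C$. Suppose that the tuples $(d_1^l,\dots,d_{n-1}^l)$ are unbounded. Normalizing a subsequence gives $a_j^l\in D$ with $\sum_j\|a_j^l\|^2=1$ and $\sum_ja_j^l\to0$. By the definition of $D$,

$$\Psi_{n-1}(a_1^l,\dots,a_{n-1}^l)\le\frac{n-1}{n}-1=-\frac1n,$$

which contradicts (6) for $k=n-1$.

So the tuples are bounded. Since $\Psi_n(d_0,d_1^l,\dots,d_{n-1}^l)\le0$, inequality (6) for $k=n$ gives $c=0$. □

In $L^2[0,1]$, no $D^\alpha$ with $\alpha>0$ lies in a half-space $\{\xi\le0\}$ with $\xi$ continuous and positive on $C\setminus\{0\}$. Otherwise it would be admissible in every dimension. The first example shows that the endpoint $\alpha=1/\sqrt n$ needs the precise form of $(A_n)$.

**Example 1.** Let $D=D^{1/\sqrt n}$, and suppose that there is a further nonnegative unit vector $g_{n+1}$ whose support is disjoint from that of $g$. For $s>0$ and $1\le j\le n$ put

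$$d_j(s)=s^{-1}(g-ng_j)-sg_j+g_{n+1}.$$

Then

$$\|d_j(s)^-\|^2=\Big(\frac{n-1}s+s\Big)^2\ge(n-1)\Big(\frac{n-1}{s^2}+1\Big)=(n-1)\|d_j(s)^+\|^2,$$

so $d_j(s)\in D$. Moreover, $\sum_jd_j(s)=ng_{n+1}-sg\to ng_{n+1}$ as $s\to0$.

Thus $\operatorname{cl}D_n$ meets $C\setminus\{0\}$, although $D$ is admissible in dimension $n$. In particular, every open set containing $C\setminus\{0\}$ meets $D_n$. This case therefore cannot be obtained by applying the criterion for weak solutions to a dilated cone in the manner of Henig [7].

The second example shows that the sums $D_k$ can all avoid $C\setminus\{0\}$ while Pareto solutions are lost above any prescribed dimension $n\geq 2$.

**Example 2.** Fix $n\ge2$ and let $C=\mathbb{R}^{n+1}_+$. With $\mathbf 1=(1,\dots,1)\in\mathbb{R}^n$, put

$$w_j(s)=\big((1-s^2)\mathbf 1-ne_j,\ s\big),\qquad D=\{\lambda w_j(s):\lambda\ge0,\ 1\le j\le n,\ 0\le s\le1\}-C.$$

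This is a semialgebraic test cone.

Suppose that a nonnegative combination $w=\sum_{l=1}^k\lambda_lw_{j_l}(s_l)$ belongs to $C$. Its first $n$ coordinates add up to $-n\sum_l\lambda_ls_l^2$. Hence all $\lambda_ls_l$ vanish and $w=0$. It follows that $D_k\cap C=\{0\}$ for every $k$.

If $k\le n-1$, then $w\in C$ even forces all $\lambda_l=0$, because any $n-1$ distinct vectors $\mathbf 1-ne_j$ are linearly independent. By compactness, there is $\kappa>0$ with $\operatorname{dist}(w,C)\ge\kappa\sum_l\lambda_l$ for all nonnegative combinations $w$ of $k$ terms. The coefficients therefore stay bounded along convergent sequences in $D_k$, and $D_k$ is closed. So $D$ is closed and $(A_n)$ holds.

On the other hand, $s^{-1}\sum_{j=1}^nw_j(s)=(-ns\mathbf 1,n)\to(0,n)\in C$, so $(A_{n+1})$ fails.

By Corollary 1, $D$ is admissible on an unbounded $K$ of dimension $N\ge2$ exactly when $N\le n$. For weak solutions, the same cone is admissible for every $N\ge2$.

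Finally, we consider test cones that count criteria.

**Example 3.** Let $Y=\mathbb{R}^m$ with $m\ge2$, and let $K$ be unbounded of dimension $n\ge2$. Let $D$ consist of the vectors with at least $k$ nonpositive coordinates. A sum of $n$ such vectors can be positive in every coordinate exactly when $n(m-k)\ge m$. By Corollary 1 with $C=\operatorname{int}\mathbb{R}^m_+\cup\{0\}$, the cone $D$ is admissible for weak solutions if and only if

$$k>\Big(1-\frac1n\Big)m.$$

This parallels Greenberg's threshold $k>mn/(n+1)$ for majority equilibria on compact sets [6].

For Pareto solutions, that is, for $C=\mathbb{R}^m_+$, not even one criterion can be given up. Consider the test cone

$$D'=-\mathbb{R}^m_+\cup\{d:\ d\text{ has at least } m-1\text{ negative coordinates}\}.$$

Its closure contains $(1,0,\dots,0)\in C$. Hence $(A_n)$ fails for every $n\ge2$, and $D'$ is not admissible on $K$.
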